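\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}

\title{Multivariate Multinomial Logit Model with Missing Combinations: Sharp Estimability Thresholds for Many Rare Independent Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many medical conditions are modeled jointly, almost every combination of outcomes is absent from the data. For the multivariate multinomial logit model to be estimable, every pair of non-reference categories from different outcomes must still occur in some subject. We ask when this is enough, and whether the answer differs between the composite and the full likelihood. We consider $K\to\infty$ independent outcomes with boundedly many categories and comparable prevalences, where a subject has on average $m$ non-reference categories and $1\le m=K^{o(1)}$. For $m/\log K\to\infty$, we find for each likelihood the sharp sample size beyond which unobserved pairs are the only obstacle to estimation. Both thresholds are explicit in the prevalences. The composite likelihood threshold is between one and two times the full likelihood threshold, and it is exactly twice as large for equal prevalences. For equal prevalences, the model becomes estimable with high probability at the very subject who supplies the last missing pair if $m/\log^2K$ has a limit below $4$ for the composite likelihood, or below $8$ for the full likelihood. Both constants are sharp.
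\end{abstract}

\section{Introduction}

Health records list many conditions, and a typical patient has a small share of them. A joint model must therefore be fitted to data in which most combinations never appear. \citet{kim} describe such outcomes by a multinomial logit model with main effects and pairwise associations. They fit it by a penalized composite likelihood and emphasize that it tolerates missing combinations. Their Proposition~1 asks that every category, and every pair of categories, be observed with all other outcomes at the reference level. For any two conditions, this requires a patient who has those two and nothing else. The evident necessary condition is much weaker: each pair must occur in some patient, whatever else that patient has. We ask when the weaker condition suffices, and whether the composite likelihood needs more data than the full likelihood.

For a given table, existence of the maximum likelihood estimator is decided by polyhedral criteria, and positive margins are known to be insufficient \citep{haberman,eriksson,fienberg}. \citet{massam} study local composite likelihoods, and \citet{sablica} give a common criterion for categorical response models. In capture--recapture models, \citet{chan} set the association of each unobserved pair to $-\infty$ and show by example that estimation can fail even then. These criteria do not say how large a random sample must be. Sharp thresholds are known for a single binary regression \citep{cover,candes} and, under uniform sampling, for saturated and main-effects models \citep{bogdan}.

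The closest quantitative work concerns associative memories, where the observed patterns are to be made stable states. For equal prevalences $q$, the replica calculation of \citet{gardner} gives the capacity $K/\{2q\log(1/q)\}$. It imposes no symmetry on the weights and lets $q\to0$ after $K\to\infty$. \citet{tsodyks} reach this value by a mean-field analysis of a covariance rule, with retrieval errors allowed. \citet{kropff} treat unequal activity levels for a particular rule, and \citet{lowe} prove capacity bounds for particular rules at logarithmic activity. Our composite likelihood threshold reduces to Gardner's value for equal prevalences, and our lower bounds start from a covariance rule.

We answer both questions for many rare independent outcomes with comparable prevalences and a subpolynomial mean number of conditions per subject. Independence is the null case of the model, as random labels are in Cover's theorem. To our knowledge, the threshold formulas for unequal prevalences, the full likelihood threshold, the description of all directions of divergence above the thresholds, and the resulting hitting-time theorem are new.

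Section~\ref{sec:model} sets out the model and the meaning of estimability. Section~\ref{sec:asym} states the theorems, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Multivariate Multinomial Model}

There are $K$ outcomes. Outcome $k$ has $J_k\ge2$ categories, the first being the reference. An \emph{item} is a non-reference category of an outcome, so there are $D=\sum_k(J_k-1)$ items. A \emph{combination} is a set containing at most one item from each outcome, and a \emph{pair} is a combination of size two. Subject $i\le n$ has combination $S_i$. Let $N_a$ and $N_e$ count the subjects who have item $a$ and pair $e$.

Without covariates, the model gives $S$ a probability proportional to $\exp f(S)$, where
\[
f(S)=\sum_{a\in S}\alpha_a+\psi(S),\qquad \psi(S)=\sum_{e\subset S}\psi_e .
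\]
We identify $f$ with the vector of intercepts $(\alpha,\psi)$ and put $\psi_{ab}=0$ for items of the same outcome. Given the other outcomes, the log odds of item $a$ against the reference are
\[
Z_a(S)=\alpha_a+\sum_{b\in S\setminus\{a\}}\psi_{ab}.
\]
With covariates $X_i$, the coefficients become $\alpha_a+X_i\beta_a$ and $\psi_e+X_i\delta_e$.

The full likelihood ($F$) multiplies the joint probabilities of the $S_i$. The composite likelihood ($C$) multiplies the conditional probabilities of each outcome given the rest. For $\bullet\in\{C,F\}$, the \emph{criterion} is the logarithm of this likelihood minus a penalty on the slopes $(\beta,\delta)$. The penalty is continuous, nonnegative, and tends to infinity with the slopes, as the group bridge penalty does. Following \citet{kim}, the intercepts are not penalized.

\subsection{Estimability with Missing Combinations}

We call a criterion \emph{estimable} if its set of maximizers is nonempty and bounded. The \emph{reduced criterion} is obtained by setting $\psi_e=-\infty$ whenever $N_e=0$. Define the cones
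\begin{align*}
\cC_C&=\{f: f(S_i)\ge f(S)\text{ whenever $S$ differs from $S_i$ in one outcome},\ i\le n\},\\
\cC_F&=\{f: f(S_i)\ge f(S)\text{ for every combination }S,\ i\le n\},\\
\cC_0&=\{f:\alpha=0,\ \ \psi_e=0\text{ if }N_e>0,\ \ \psi_e\le0\text{ if }N_e=0\}.
\end{align*}
Then $\cC_0\subset\cC_F\subset\cC_C$. The data are \emph{$\bullet$-regular} if $\cC_\bullet=\cC_0$. Parts (i) and (ii) below adapt the usual recession argument to the penalized criterion.

\begin{prop}\label{prop:cone}
For any covariate values and $\bullet\in\{C,F\}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The criterion is estimable if and only if $\cC_\bullet=\{0\}$, that is, the data are $\bullet$-regular and every pair is observed.
\item The reduced criterion is estimable if the data are $\bullet$-regular. It is not estimable if $\cC_\bullet$ contains an element with $\alpha\ne0$.
\item Regularity is preserved when arbitrary subjects are added.
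\end{enumerate}
\end{prop}

\begin{prop}\label{prop:star}
If the data contain the empty combination and every singleton, they are regular for both criteria.
\end{prop}

Thus the pairs in Proposition~1 of \citet{kim} need not be seen in isolation. The empty combination, which is not listed explicitly there, cannot be dropped: if all observed combinations have size one or two, then $f(S)=3|S|-|S|^2$ lies in $\cC_F$. Proposition~\ref{prop:star} needs no distributional assumption, but it does not help when subjects have so many conditions that singletons never occur. The next section covers that case.

\section{Asymptotic Properties}\label{sec:asym}

Let $K\to\infty$ and write $L=\log K$. We use two conditions, with fixed constants $J$ and $C_0$.
\begin{itemize}
\item[(C1)] The subjects are independent and identically distributed, their outcomes are independent, and $J_k\le J$. The prevalences $q_a=P(a\in S_i)$ satisfy $q=q_1\le\dots\le q_D\le C_0q$.
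\item[(C2)] The mean number of items per subject, $m=\sum_aq_a$, satisfies $1\le m=K^{o(1)}$.
\end{itemize}
Put $Q_r=q_1+\dots+q_r$ and
\begin{equation}\label{eq:thr}
n_C=\max_{1\le r\le D}\frac{r}{2q_rL},\qquad
n_F=\max_{1\le r\le D}\frac{r^2}{4Q_rL}.
\end{equation}
We have $Q_r\le rq_r$. Summing $q_a\ge a/(2n_CL)$ gives $Q_r\ge r^2/(4n_CL)$. Hence
\begin{equation}\label{eq:ratio}
n_F\le n_C\le2n_F .
\end{equation}
Both thresholds have order $m/(q^2L)$. We write w.h.p.\ for ``with probability tending to one''.

\begin{theorem}\label{thm:main}
Assume (C1)--(C2). Fix $\ve\in(0,1)$ and $\bullet\in\{C,F\}$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge(1+\ve)n_\bullet$ and $nq^2\to\infty$, then the data are $\bullet$-regular w.h.p.
\item If $n\le(1-\ve)n_\bullet$ and $m/L\to\infty$, then w.h.p.\ $\cC_\bullet$ contains an element with $\alpha\ne0$. Neither the criterion nor the reduced criterion is then estimable.
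\end{enumerate}
\end{theorem}

When $m/L\to\infty$, the condition $nq^2\to\infty$ in (i) is automatic, so $n_\bullet$ is a sharp threshold.

The two formulas have different explanations. In the conditional regression for item $r$, the associations with more common items are already fixed by those items' own regressions, because $\psi_{ab}=\psi_{ba}$. About $r$ coefficients remain, and they require $r/(2L)$ subjects with item $r$. The full likelihood instead compares whole combinations. Among the $r$ rarest items, the pair counts give a log likelihood ratio of about $r^2/(4n)$ for the presence of a given subject in the sample. Singling out that subject's $Q_r$ items costs $Q_rL$. Estimation fails when the first quantity exceeds the second.

Now let the subjects arrive one at a time. Let $\tau_0$ be the first $n$ at which every pair has been observed, and let $\tau_\bullet\ge\tau_0$ be the first $n$ at which criterion $\bullet$ is estimable.

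\begin{theorem}\label{thm:hit}
Assume (C1)--(C2).
\begin{enumerate}[label=(\roman*)]
\item For $\bullet\in\{C,F\}$, $\tau_\bullet/\max(\tau_0,n_\bullet)\to1$ in probability. Moreover, for every $\ve>0$,
\[P\{\tau_\bullet\ne\tau_0,\ \tau_0\ge(1+\ve)n_\bullet\}\to0.\]
\item Suppose that the prevalences are equal and $m/L^2\to c\in[0,\infty]$. Then $P(\tau_C=\tau_0)$ tends to $1$ if $c<4$ and to $0$ if $c>4$. Likewise, $P(\tau_F=\tau_0)$ tends to $1$ if $c<8$ and to $0$ if $c>8$.
\end{enumerate}
\end{theorem}

The theorems are proved in Appendices~\ref{app:pre}--\ref{app:hit}.

\section{Examples}\label{sec:ex}

Throughout this section, (C1)--(C2) hold and $m/L\to\infty$.

\paragraph*{Scenario 1 (Equal Prevalences)}~\\
Here $n_C=D/(2qL)=2n_F$. Both thresholds, and w.h.p.\ also $\tau_0$, are $o(K^2)$. The model thus becomes estimable while there are far fewer subjects than pairs, so before every pair could have been seen in isolation.

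Below the thresholds the failure is complete. At $n=\lfloor(1-\ve)n_C\rfloor$, the direction built in Appendix~\ref{app:below} makes every $S_i$ a strict local maximum. The unpenalized composite log-likelihood, which is the denominator of the BIC of \citet{kim}, then has supremum zero. At $n=\lfloor(1-\ve)n_F\rfloor$, the maximizers of the direction built there are exactly the observed combinations.

\paragraph*{Scenario 2 (Two Prevalence Levels)}~\\
Let half of the items have prevalence $q$ and half have prevalence $tq$, with $t\ge1$ fixed. Then
\[
n_C=\frac{D}{2qL}\max\Big(\frac12,\frac1t\Big),\qquad
n_F=\frac{D}{4qL}\max\Big(\frac12,\frac2{1+t}\Big).
\]
Their ratio is $2$ at $t=1$, falls to $3/2$ at $t=2$, and returns to $2$ for $t\ge3$.

\paragraph*{Scenario 3 (Graded Prevalences)}~\\
If $q_a=q\max(1,C_0a/D)$, taking $r=D$ in $n_F$ gives $n_C/n_F\le1+C_0^{-2}+o(1)$. Hence neither constant in \eqref{eq:ratio} can be improved uniformly in $C_0$.

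\section{Conclusion}\label{sec:con}

Under (C1)--(C2), the table of pair counts decides estimability once the sample is as large as Theorem~\ref{thm:main}(i) requires. The computational convenience of the composite likelihood can double the sample size needed. The results are asymptotic in $K$, and they concern existence rather than accuracy. By Proposition~\ref{prop:cone}(iii), the positive results apply to any data set containing a large enough subsample that satisfies the conditions. We have not determined the thresholds for dependent outcomes or for $m$ growing like a power of $K$, nor the behavior at $c=4$ and $c=8$.

\appendix

\section{Proof of the Propositions}

\paragraph*{Proof of Proposition~\ref{prop:cone}}~\\
(i) Adding a positive multiple of $f\in\cC_\bullet$ to the intercepts decreases no factor of the likelihood. A nonzero $f$ therefore makes the set of maximizers empty or unbounded. Conversely, the slopes are bounded on any upper level set of the criterion. On that set, the negative log-likelihood is at least $\max\{f(S)-f(S_i)\}-O(1)$, where the maximum runs over the comparisons defining $\cC_\bullet$. This maximum is continuous, positively homogeneous, and positive off $\cC_\bullet$. If $\cC_\bullet=\{0\}$, the upper level sets are thus compact.

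(ii) The same argument applies to the reduced criterion, with comparisons restricted to combinations containing no unobserved pair. Every element of $\cC_\bullet$ restricts to an element of the reduced cone. Every element of the reduced cone extends to one of $\cC_\bullet$, by taking $\psi_e$ very negative on the unobserved pairs.

(iii) An element of the new cone lies in the old one, so $\alpha=0$ and $\psi\le0$. For $a\in S_i$, the inequality $Z_a(S_i)\ge0$ then forces $\psi_{ab}=0$ for all $b\in S_i$. \qed

\paragraph*{Proof of Proposition~\ref{prop:star}}~\\
Let $f\in\cC_C$. Comparing $\emptyset$ and $\{a\}$ gives $\alpha_a=0$. Comparing $\{a\}$ and $\{a,b\}$ gives $\psi_{ab}\le0$. Conclude as in (iii) above. \qed

\section{Preliminaries}\label{app:pre}

Put $\lambda=nq^2$ and $\lambda_{ab}=nq_aq_b\asymp\lambda$. In Theorem~\ref{thm:main}(i), Proposition~\ref{prop:cone}(iii) lets us decrease $n$ until $\lambda=K^{o(1)}$, and we have $m=O(\lambda L)$. In part (ii), the cones shrink as $n$ grows, so we take $n=\lfloor(1-\ve)n_\bullet\rfloor$, which gives $\lambda\asymp m/L$. In both cases,
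\[
q=K^{-1+o(1)},\qquad n=K^{2+o(1)},\qquad \lambda\to\infty .
\]
All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over items and subjects. We write w.o.p.\ for ``with probability $1-O(K^{-u})$ for every fixed $u$''. By Chernoff's bound, w.o.p.\ all $|S_i|$ are at most $K^{o(1)}$ and
\begin{equation}\label{eq:counts}
|N_a-nq_a|\le K^{-1/3}nq_a,\qquad N_e\le\lambda L^2
\end{equation}
for all items and pairs.

For fixed $t\in(0,1]$, let $\phi(x)=x^{1+t}-1-(1+t)(x-1)\ge0$. On $x\ge0$ we have $\phi(x)=t(1+t)(x-1)^2/2+O(|x-1|^3)$. Suppose that $N$ is Poisson, or binomial with success probability $o(1)$, and that $EN\to\infty$. Then
\begin{equation}\label{eq:phi}
E\phi(N/EN)=(1+o(1))\,t(1+t)/(2EN).
\end{equation}

Finally, put $v_a=1/q_a$ and $V(R)=\sum_{a\in R}v_a$. For $R\subset S$ and $z>0$,
\begin{equation}\label{eq:V}
V(R)\le z|R|+\sum_{a\in S}(v_a-z)_+,\qquad
H(z):=\sum_aq_a(v_a-z)_+\le\frac{n_FL}{z}.
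\end{equation}
The second bound holds because $H(z)=\max_{0\le r\le D}(r-zQ_r)$ and $r\le2\sqrt{n_FLQ_r}$. Also $H(z)\le D\le m/q$.

\section{Proof of Regularity above the Thresholds}

\subsection{Proof of Theorem~\ref{thm:main}(i) for the Composite Likelihood}

Fix an item $a$. Call a subject a \emph{case} if it has $a$, and a \emph{control} if the outcome of $a$ is at its reference level. Divide the items of the other outcomes into
\[
B_0=\{b:N_{ab}=0\},\quad B_1=\{b<a:N_{ab}>0\},\quad B_2=\{b>a:N_{ab}>0\}.
\]

\emph{Claim.} W.o.p., every function $\ell(S)=\alpha+\sum_{b\in S\cap(B_0\cup B_1)}\psi_b$ that is nonnegative on the cases and nonpositive on the controls has $\alpha=0$, $\psi=0$ on $B_1$, and $\psi\le0$ on $B_0$.

Given $f\in\cC_C$, apply the claim to $Z_a$ for $a=D,D-1,\dots,1$. At each step, the earlier steps show that the coefficients on $B_2$ vanish. Hence $f\in\cC_0$, and it remains to prove the claim.

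\paragraph*{Step 1: A change of measure.}
Condition on the outcome of $a$ for all subjects. We may assume that $N_a$ satisfies \eqref{eq:counts} and that there are at least $n/2$ controls. The counts $N_{ab}$ are binomial and independent across outcomes. Put $x_b=N_{ab}/N_a$ and $t=\ve/2$, and define $\eta>0$ by $(1+t)/(1+\ve)=1-3\eta$. W.o.p.,
\begin{equation}\label{eq:cases}
\sum_{b\in B_0}q_b\le me^{-\lambda/2}+1=o(L),\qquad
\sum_{b<a}q_b\phi(x_b/q_b)\le t(1-3\eta+o(1))L,
\end{equation}
where $b$ ranges over the other outcomes. The second expectation is bounded using \eqref{eq:phi} and $a/(2nq_a)\le L/(1+\ve)$. Both sums concentrate by Hoeffding's inequality, since their summands are at most $K^{-1+o(1)}$ after truncation by \eqref{eq:counts}.

Now condition on the cases as well. The other outcomes of the controls are independent draws from their original law $\mu$. Let $\pi$ be the law with independent outcomes and prevalences $x_b$ on $B_0\cup B_1$ and $q_b$ on $B_2$. Under $\pi$, no item of $B_0$ occurs.

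Each outcome contributes a factor $1+\sum_j\mu_j\phi(\pi_j/\mu_j)$ to $E_\pi(d\pi/d\mu)^t$, where $j$ runs over its categories. The reference term is at most $K^{-2+o(1)}$, and $\phi(0)=t$. By \eqref{eq:cases} and Markov's inequality, $\pi(d\pi/d\mu>K^{1-2\eta})\le K^{-t\eta+o(1)}$. Thus every event of $\pi$-probability $K^{-o(1)}$ has $\mu$-probability at least $K^{-1+\eta}$.

We use the net theorem of \citet{blumer}. In a class of VC dimension $d$, the probability that $N\ge8/\rho$ independent points miss some set of measure at least $\rho$ is at most $2(2N+1)^d2^{-\rho N/2}$. The events $\{S\cap B_0=\emptyset,\ \ell(S)>0\}$ have $d\le D+1$. Taking $\rho=K^{-1+\eta}$, we obtain w.o.p., for all $\ell$ simultaneously,
\begin{equation}\label{eq:net}
\pi(\ell>0)\ge K^{-o(1)}\quad\Longrightarrow\quad\ell>0\text{ on some control}.
\end{equation}

\paragraph*{Step 2: Positive coefficients are small.}
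By \eqref{eq:cases} and Chernoff's bound, w.o.p.\ each $b\in B_0\cup B_1$ lies in at least $K^{1-o(1)}$ controls that have no item of $B_0\setminus\{b\}$. Let $\ell$ be as in the claim and put $s=\sum_{c\in B_1}x_c|\psi_c|$. Averaging over the cases gives $E_\pi\ell\ge0$, so $\alpha\ge-s$. For $b\in B_1$, averaging over the controls just described gives
\[
\alpha+\psi_b\le K^{-1+o(1)}\sum_{c\in B_1\setminus\{b\}}N_{bc}|\psi_c|\le K^{o(1)}s,
\]
by \eqref{eq:counts} and $x_c\ge1/N_a$. Therefore $\psi_b\le K^{o(1)}s$.

\paragraph*{Step 3: All coefficients on $B_1$ vanish.}
Suppose that $s>0$, and rescale so that $s=1$. Put
\[
\xi=\ell-E_\pi\ell,\qquad W=\sum_{c\in B_1}\operatorname{sgn}(\psi_c)\{I(c\in S)-x_c\}.
\]
Then $E_\pi\xi W\ge1-J\max_cx_c=1-o(1)$. We always have $|\xi W|\le K^3$, and $|W|\le K^{o(1)}$ outside an event of $\pi$-probability $K^{-10}$. Hence $E_\pi\xi_+=E_\pi|\xi|/2\ge K^{-o(1)}$.

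On the other hand, $\xi_+\le1+\sum_{c\in S\cap B_1}(\psi_c)_+$ under $\pi$, so Step~2 gives $E_\pi\xi_+^2\le K^{o(1)}$. By the Cauchy--Schwarz inequality, $\pi(\ell>0)\ge\pi(\xi>0)\ge K^{-o(1)}$. This contradicts \eqref{eq:net}.

Thus $\psi=0$ on $B_1$. The cases give $\alpha\ge0$, and \eqref{eq:net} excludes $\alpha>0$. The controls of Step~2 then give $\psi_b\le0$ on $B_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i) for the Full Likelihood}

We construct a probability $\nu$ on combinations with item frequencies $N_a/n$, pair frequencies $N_e/n$, and positive mass on $\emptyset$, every singleton and every observed pair. This suffices. For $f\in\cC_F$, we have $E_\nu f=n^{-1}\sum_if(S_i)=\max f$. All these small combinations are therefore maximizers, which forces $f\in\cC_0$.

\paragraph*{Step 1: Random combinations.}
Fix $\eta>0$ with $(1+\eta)^2<1+\ve$, and put $s_{\max}=\lceil(1+\eta)m+L\sqrt\lambda\rceil$. Fix a combination $R_0$ of size at most two, called the root, and an integer $s$ with $|R_0|\le s\le s_{\max}$. Form $S$ by adding to $R_0$ another $s-|R_0|$ items, drawn independently with probabilities $p_a=q_a/m$. Call $S$ \emph{balanced} if its $s$ items belong to distinct outcomes and
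\begin{equation}\label{eq:bal}
V(R)^2\le4(1-4\gamma)nL|R|\qquad\text{for all }R\subset S.
\end{equation}

For a small constant $\gamma>0$, this has probability at least $1-K^{-1+o(1)}$. Indeed, a repeated outcome has probability at most $K^{-1+o(1)}$. If $|R|\le\lambda L$, then $V(R)^2\le|R|^2/q^2\le nL|R|$. For larger $R$, Chernoff's bound gives, for each fixed $z$ and w.o.p.,
\[
\sum_{a\in S}(v_a-z)_+\le(1+\eta)^2H(z)+O(L\sqrt\lambda/q).
\]
Use \eqref{eq:V} with the best $z$ for each value of $|R|$. This gives $V(R)\le2(1+\eta)\sqrt{n_FL|R|}+O(L\sqrt n)$, and the last term is $o(\sqrt{nL|R|})$.

\paragraph*{Step 2: Weights.}
Let $w_e=N_e/\lambda_e$. Put $W(S)=\prod_{e\subset S}w_e$ if $S$ is balanced and the following hold, and put $W(S)=0$ otherwise:
\begin{enumerate}[label=(\alph*)]
\item no subject has three items of $S$, and \eqref{eq:counts} holds for the items and pairs of $S$;
\item $\prod_{e\subset R}w_e\le K^{(1-2\gamma)|R|}$ for all $R\subset S$.
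\end{enumerate}

Fix a balanced $S$ and $R\subset S$. Condition on the data for the outcomes of $R$, assuming that (a) holds for $R$. For any integers $0\le n_e\le\lambda L^2$, indexed by the pairs of $S$ not contained in $R$,
\begin{equation}\label{eq:poi}
P\{\text{(a) holds for }S,\ N_e=n_e\text{ for all these }e\}
=(1+O(K^{-1/4}))\prod_e\frac{\exp(-\lambda_e)\lambda_e^{n_e}}{n_e!}.
\end{equation}
To see this, reveal the remaining items one at a time. A new item $b$ avoids the $K^{o(1)}$ subjects having two earlier items, except with probability $K^{-1+o(1)}$. The subjects whose only earlier item is $a$ number $nq_a(1+O(K^{-1/3}))$, and these groups are disjoint. The counts of $b$ in them are independent binomials. Their probabilities at values up to $\lambda L^2$ agree with the Poisson probabilities to relative error $K^{-1/3+o(1)}$. Independently, the count among the remaining subjects puts $N_b$ in the range \eqref{eq:counts} w.o.p. Multiplying $K^{o(1)}$ such factors proves \eqref{eq:poi}.

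From now on, condition on the outcomes of the root, with \eqref{eq:counts} holding there. Let $w_0=w_{R_0}$ if the root is a pair, and $w_0=1$ otherwise. If $w_0=0$, then $W=0$. Otherwise $w_0=K^{o(1)}$.

Multiplying the Poisson law by $w_e$ turns it into the law of $1+\mathrm{Poisson}(\lambda_e)$. Under the product of these laws, \eqref{eq:phi} with $t=\gamma$, the bound $\sum_{e\subset R}1/\lambda_e\le V(R)^2/(2n)$, and \eqref{eq:bal} give
\[
E\prod_{e\subset R}w_e^\gamma\le K^{\gamma(1-3\gamma+o(1))|R|}.
\]
By Markov's inequality and a union bound over the at most $s^j$ sets of each size $j\ge1$, (b) fails with probability at most $K^{-\gamma^2+o(1)}$. The counts are at most $\lambda L^2$ w.o.p. Hence, for some $c>0$ and every balanced $S$,
\begin{equation}\label{eq:mean}
EW(S)=w_0(1+O(K^{-c})).
\end{equation}
If $R$ consists of the root and $j$ further items of $S$, then \eqref{eq:poi} also gives
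\begin{equation}\label{eq:cond}
E\{W(S)\mid\text{data for the outcomes of }R\}\le K^{(1-\gamma)j+o(1)}.
\end{equation}
Here we bound $\prod_{e\subset R}w_e$ by (b) when $j\ge2/\gamma$, and by (a) otherwise.

\paragraph*{Step 3: Concentration.}
Let $U$ be the average of $W(S)$ over the random items, with the data held fixed. For a fixed even $u$, expand $E(U-EU)^u$ using $u$ independent copies of $S$. Let $j$ count the non-root items whose outcome appeared in an earlier copy. A given value of $j$ has probability at most $K^{(-1+o(1))j}$.

The expectation of the centered product vanishes if some copy shares no non-root outcome with the others. Only $j\ge u/2$ can therefore contribute. Expanding the product and applying \eqref{eq:cond} successively bounds its expectation in absolute value by $K^{(1-\gamma)j+o(1)}$. Thus $E(U-EU)^u\le K^{-\gamma u/2+o(1)}$. Since $u$ is arbitrary, Step~1 and \eqref{eq:mean} show that for some $c\in(0,1/3)$, w.o.p.,
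\begin{equation}\label{eq:U}
U=w_0(1+O(K^{-c}))\qquad\text{for all roots and all }s.
\end{equation}

\paragraph*{Step 4: Matching the frequencies.}
We need weights $\omega_s\ge0$ on $\{0,\dots,s_{\max}\}$ with $\omega_0,\omega_1,\omega_2\ge K^{-o(1)}$. Their total mass and first two factorial moments should be $1$, $m$ and $m^2$, up to $O(1/K)$. Start from the Poisson$(m)$ probabilities, which are of order $m^{-1/2}$ at the three points $\lceil m\rceil+2,\lceil m\rceil+3,\lceil m\rceil+4$. By Lagrange interpolation, a unit mass at $0$, $1$ or $2$ has the same three moments as signed masses of size $O(m^2)$ at those points. Exchanging a small multiple of $m^{-3}$ for each of $0,1,2$ gives the weights.

Choose $s$ with weight $\omega_s$, draw $S$ with empty root, and multiply its weight by $W(S)$. This defines a measure $\nu_0$ on combinations. By \eqref{eq:U}, up to relative error $O(K^{-c})$, its total mass is $1$, its frequency of item $a$ is $mp_a=q_a$, and its frequency of $e=\{a,b\}$ is $m^2p_ap_bw_e=N_e/n$.

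The masses of $\nu_0$ at $\emptyset$, at each singleton and at each observed pair are at least $K^{-o(1)}$, $K^{-1-o(1)}$ and $K^{-2-o(1)}$. Adjust the masses at the observed pairs to match the pair frequencies exactly. Then adjust the singletons to match $N_a/n$, and finally adjust $\emptyset$ to make the total one. These changes are at most $K^{-2-c+o(1)}$, $K^{-1-c+o(1)}$ and $K^{-c+o(1)}$, respectively. The adjusted masses stay positive, so the result is the required $\nu$. \qed

\section{Proof of Failure below the Thresholds}\label{app:below}

Here $n=\lfloor(1-\ve)n_\bullet\rfloor$ and $\lambda\asymp m/L\to\infty$. Let $r$ attain the maximum defining $n_\bullet$, and put $A=\{1,\dots,r\}$ and $Q=Q_r$. Comparison with $r=D$ gives $r\ge D/C_0$, so $Q\asymp m$. We set all coefficients involving items outside $A$ to zero, and replace $S_i$ by $S_i\cap A$.

Put $\eta=\ve/2$, $\kappa=\eta/4$ and $\theta=(1+\eta)L$. For $a\in A$,
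\begin{equation}\label{eq:sigma}
\sigma_a^2:=r/(nq_a)\asymp L,\qquad \sigma_a^2/2\ge\theta+\eta L.
\end{equation}
For $\bullet=C$ this is immediate. For $\bullet=F$ it follows from $q_r\le2Q/r$, which comes from comparing $r$ with $r-1$ in \eqref{eq:thr}.

By Bernstein's inequality, w.o.p.\ $|S_i|=(1+o(1))Q$ and $V(S_i)=(1+o(1))r$ for all $i$. W.h.p.\ any two subjects share at most four items, since $n^2(\sum_aq_a^2)^5\to0$. Call a set of subjects \emph{typical} if it has these properties. Our starting direction $f^0$ has
\[
\alpha_a^0=-\theta,\qquad \psi_e^0=\frac{N_e-\lambda_e-1/2}{\lambda_e}\qquad(a\in A,\ e\subset A).
\]

\begin{lemma}\label{lem:mgf}
Let $U$ be a set of $O(m)$ items, and let $t_e=O(1)$ for the pairs $e\subset U$. Put $y(R)=\sum_{e\subset R}t_e/\lambda_e$. Suppose that $h\in[2,\infty]$ and that $|y(R)|\le L|R|/4$ for all $R\subset U$ with $|R|\le h$. For a set $\mathcal I$ of $O(1)$ subjects, let
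\[
\Xi=\sum_{j\notin\mathcal I}y(S_j\cap U)\,I(|S_j\cap U|\le h)-\sum_et_e.
\]
Then $\log E\exp\Xi\le(1+o(1))\sum_et_e^2/(2\lambda_e)+o(1)$. The same holds conditionally on the subjects in $\mathcal I$, on which $U$ and $t$ may then depend.
\end{lemma}

\begin{proof}
For one subject, $P(S_j\cap U=e)$ equals $\lambda_e/n$ up to relative error $K^{-1+o(1)}$. Intersections of size at least three change the exponential moment by at most $\sum_{l\ge3}(C_0q|U|K^{1/4})^l\le K^{-9/4+o(1)}=o(1/n)$. Hence
\[
\log E\exp\Xi\le\sum_e\big[\lambda_e\{\exp(t_e/\lambda_e)-1\}-t_e\big]+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) for the Composite Likelihood}\label{app:local}

This subsection uses only \eqref{eq:sigma}, so it applies to both values of $\bullet$. Call $(i,a)$, with $a\in A$, \emph{bad} if $a\in S_i$ and $Z_a^0(S_i)<2\kappa L$, or if $a\notin S_i$ and $Z^0_a(S_i)>-2\kappa L$. The \emph{star} of $(i,a)$ is the set of pairs $\{a,b\}$ with $b\in S_i$.

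\paragraph*{Step 1: Joint probabilities.}
Condition on a typical set $\mathcal I$ of $O(1)$ subjects, and let $N'_e$ count the other subjects. For $i\in\mathcal I$,
\[
Z_a^0(S_i)=-\theta\pm\sigma_a^2/2+\Xi_{ia}+o(L),\qquad
\Xi_{ia}=\sum_{e\in\text{star}(i,a)}(N'_e/\lambda_e-1),
\]
with the plus sign when $a\in S_i$. The sum of $1/\lambda_e$ over the star is $(1+o(1))\sigma_a^2$.

If $t_e$ is supported on $O(1)$ stars, then $y(R)=O(|R|/\lambda)$, so Lemma~\ref{lem:mgf} applies with $h=\infty$. Distinct stars share at most four pairs. For boundedly many bounded multipliers $t_{ia}$, we therefore have
\[
\log E\exp\Big(\sum t_{ia}\Xi_{ia}\Big)\le\sum t_{ia}^2\sigma_a^2/2+o(L).
\]
In particular, w.h.p.\ all $|Z_a^0(S_i)|$ are $O(L)$.

If $a\notin S_i$, badness requires $\Xi_{ia}\ge\sigma_a^2/2+(1+\eta/2-o(1))L$, and we take $t_{ia}=1$. If $a\in S_i$, it requires $\Xi_{ia}\le-(\eta/2-o(1))L$, and we take $t_{ia}$ to be a small negative constant. For some $c\in(0,1)$, Markov's inequality then gives a factor $K^{-1-c}$ for each event of the first kind and $K^{-c}$ for each of the second kind. Each prescribed membership $a\in S_i$ has probability $K^{-1+o(1)}$. For sets $A_i,B_i\subset A$ of bounded size, it follows that
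\begin{multline}\label{eq:joint}
P\{\mathcal I\text{ is typical, and }B_i\subset S_i\text{ and }(i,a)\text{ is bad for all }i\in\mathcal I,\ a\in A_i\}\\
\le K^{o(1)}\prod_{i\in\mathcal I}K^{-|A_i\cup B_i|-c|A_i|}.
\end{multline}

\paragraph*{Step 2: Bad stars are scattered.}
Say that subject $j$ \emph{touches} a pair if the pair lies in the star of a bad $(j,a)$. Fix integers $u>3/c$ and $g>2u/c$. The following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item Every subject has fewer than $u$ bad items, and every pair is touched by fewer than $u$ subjects.
\item For every $(i,a)$, fewer than $u$ subjects $j\ne i$ touch a pair in its star.
\item Draw an arc $a\to b$ if $\{a,b\}$ lies in the star of a bad $(j,a)$. There are no two disjoint sets of $g$ items with all $g^2$ arcs from the first to the second.
\end{enumerate}
By \eqref{eq:joint}, the expected number of violations of (a) among typical subjects is at most $K^{2-cu+o(1)}$. For (b), each touching subject contributes a factor $nK^{-2-c}$, and each distinct item required in $S_i$ contributes $D/K=O(1)$. Summing over $(i,a)$ gives $K^{3-cu+o(1)}$.

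For (c), assign a witnessing subject to each arc. A subject witnessing arcs with $y<u$ tails and $x$ heads accounts for at most $xy$ arcs. It contributes $nK^{-x-y-cy}\le K^{-cxy/u+o(1)}$. The expected number of such structures is thus at most $K^{2g-cg^2/u+o(1)}\to0$.

\paragraph*{Step 3: Correction.}
For each bad $(i,a)$, add $\pm C_1/\lambda$ to the coefficient of every pair in its star, with the plus sign when $a\in S_i$. Call the result $f^1$. Since $|S_i|/\lambda\asymp L$, a large constant $C_1$ moves $Z_a(S_i)$ beyond the required level $\pm2\kappa L$. For any $(i,a)$, the corrections from other stars change $Z_a(S_i)$ by $O(1/\lambda)$, by (a) and (b). Hence, for all $i$ and $a\in A$,
\begin{equation}\label{eq:margin}
Z^1_a(S_i)\ge2\kappa L-o(1)\ \text{ if }a\in S_i,\qquad
Z^1_a(S_i)\le-2\kappa L+o(1)\ \text{ if }a\notin S_i.
\end{equation}
Thus $f^1\in\cC_C$, and its main effects on $A$ equal $-\theta\ne0$. \qed

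\medskip
We record two bounds on the corrections for later use. By (a) and (b), $f^1(S_i)-f^0(S_i)=O(m/\lambda)=O(L)$. Next, a bipartite graph with $s$ vertices on each side and no complete $g\times g$ subgraph has $O(s^{2-1/g})$ edges \citep{kst}. By (a) and (c), uniformly for $|T|=O(m)$,
\begin{equation}\label{eq:sparse}
\sum_{e\subset T}|\psi^1_e-\psi^0_e|=O(|T|^{2-1/g}/\lambda)=o(L|T|).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii) for the Full Likelihood}

Now $\bullet=F$. Put
\[
f_*=r^2/(4n)-\theta Q\ge\eta LQ.
\]
We perturb $f^1$ so that every $S_i$ has exactly the value $f_*$, and then show that no combination has a larger value. For a vector $x$, write $\|x\|_*=\max(\|x\|_\infty/q,\|x\|_2/\sqrt q)$.

\begin{lemma}\label{lem:int}
W.h.p.\ the following holds for every $b\in A$ and every vector $x=(x_i:b\in S_i)$. There are numbers $d_{ab}$, indexed by the items $a\in A$ of the other outcomes, such that $\max_a|d_{ab}|=O(\|x\|_*/K)$ and
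\[
\sum_ad_{ab}\{I(a\in S_i)-q_a\}=x_i\qquad\text{whenever }b\in S_i.
\]
\end{lemma}

\begin{proof}
Condition on the outcome of $b$, with $N_b\asymp nq\asymp K/L$. Choose order $K$ items of $A$ from distinct other outcomes. Their vectors $\xi_a=(I(a\in S_i)-q_a:b\in S_i)$ have independent entries. Let $\|\cdot\|^*$ be the norm dual to $\|\cdot\|_*$. By comparison of support functions, it suffices to show that $\sum_a|\langle z,\xi_a\rangle|\ge cK\|z\|^*$ for all $z$ and some $c>0$.

Let $\chi_i$ be independent Bernoulli$(q)$ variables, and let $\|x\|_*\le1$. Symmetrization and the Khintchine and Cauchy--Schwarz inequalities give, for an absolute $c'>0$,
\[
E|\langle z,\xi_a\rangle|\ge c'E\Big(\sum_iz_i^2\chi_i\Big)^{1/2}
\ge c'\sum_{i:x_i\ne0}|z_ix_i|\,q\,E\Big[\Big(\sum_jx_j^2\chi_j\Big)^{-1/2}\Bigm|\chi_i=1\Big].
\]
Since $x_i^2+q\|x\|_2^2\le2q^2$, Jensen's inequality bounds the last expectation below by $1/(\sqrt2q)$. Thus $E|\langle z,\xi_a\rangle|\ge c'\|z\|^*/\sqrt2$.

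Let $M$ be the supremum, over $\|z\|^*\le1$, of the absolute deviation of $\sum_a|\langle z,\xi_a\rangle|$ from its mean. Put $p=\lceil L\rceil$ and $G=\sum_a\epsilon_a\xi_a$, with independent random signs $\epsilon_a$. Symmetrization and the contraction principle \citep[Lemma~6.3 and Theorem~4.12]{lt} give $EM^p\le4^pE\|G\|_*^p$.

Given the signs, the coordinates of $G$ are independent and centered. They have variance $O(m)$ and, by Bernstein's inequality, $2p$-th moment norm $O(\sqrt{mL})$. The $p$-th moment norm of $\|G\|_\infty/q$ is therefore $O(K\sqrt{L/m})=o(K)$. By the Marcinkiewicz--Zygmund inequality, that of $\|G\|_2^2$ is $O(N_bm)+\sqrt{N_b}K^{o(1)}$. Hence that of $\|G\|_2/\sqrt q$ is $O(\sqrt{N_bK})=o(K)$. Markov's inequality gives $M=o(K)$ with probability $1-O(K^{-3})$. A union bound over $b$ completes the proof.
\end{proof}

\paragraph*{Step 1: Exact ties.}
Apply Lemma~\ref{lem:mgf} with $\mathcal I=\{i\}$, $U=S_i$, $h=4$ and $t_e=\pm m^{-1/2}$. W.h.p., for all $i$,
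\[
f^1(S_i)=V(S_i)^2/(4n)-\theta|S_i|+O(L\sqrt m).
\]
Put $x_i=\{f_*-f^1(S_i)\}/|S_i|$ and $\Delta_i=q|V(S_i)-r|+\big||S_i|-Q\big|$. Then $x_i=O\{L(\Delta_i+\sqrt m)/m\}=o(L)$.

Given the outcome of $b$, the $\Delta_i$ with $b\in S_i$ are independent, have second moment $O(m)$, and are at most $K^{o(1)}$ w.o.p. By Hoeffding's inequality, their squares sum to $O(N_bm)$ w.o.p. Hence $\sum_{i:b\in S_i}x_i^2=O(L/q)$, and $\|(x_i:b\in S_i)\|_*=o(L/q)$. Lemma~\ref{lem:int} gives numbers $d_{ab}=o(L/m)$. Define
\[
f^2(S)=f^1(S)+\sum_{b\in S}\sum_ad_{ab}\{I(a\in S)-q_a\}.
\]
Then $f^2(S_i)=f_*$ for every $i$. Each association has changed by $o(L/m)$ and each main effect by $o(L)$. Thus \eqref{eq:sparse} holds for $f^2$, with the bound $o(L|T|)$, and \eqref{eq:margin} holds for $f^2$ with margin $\kappa L$.

\paragraph*{Step 2: Combinations close to a subject.}
There is a constant $\zeta>0$ such that w.h.p.
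\begin{equation}\label{eq:small}
|\psi^0(U)|\le\kappa L|U|/4\qquad\text{for all }U\subset A\text{ with }|U|\le\zeta m.
\end{equation}
Indeed, for small $\zeta$, Lemma~\ref{lem:mgf} applies with $t_e=\pm16/\kappa$ and $h=\infty$, and its bound is at most $L|U|/2$. So $|\sum_{e\subset U}(N_e/\lambda_e-1)|$ exceeds $\kappa L|U|/8$ with probability at most $2K^{-3|U|/2}$. These probabilities sum to $o(1)$ over nonempty $U$. The remaining part $\sum_{e\subset U}1/(2\lambda_e)$ is at most $\kappa L|U|/8$ for small $\zeta$.

Let $T\subset A$ be a combination with $0<|T\triangle S_i|\le\zeta m$. Put $T_+=T\setminus S_i$ and $T_-=S_i\setminus T$. Expanding the quadratic function $f^2$, and using its coefficients on the right,
\[
f^2(T)-f_*=\sum_{a\in T_+}Z_a(S_i)-\sum_{a\in T_-}Z_a(S_i)+2\psi(T_+)+2\psi(T_-)-\psi(T_+\cup T_-).
\]
By Step~1 and \eqref{eq:small}, this is at most $(-\kappa+3\kappa/4+o(1))L|T\triangle S_i|<0$.

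\paragraph*{Step 3: A bound for combinations of moderate size.}
Fix a large constant $C_2$, and a constant $\gamma>0$ with $\gamma m/\lambda\le L/2$. Let $T\subset A$ be a combination with $|T|\le C_2m$, and let $\mathcal I=\{j:|S_j\cap T|>\gamma m\}$. Since two subjects share at most four items, $|\mathcal I|=O(1)$. Put $R_j=S_j\cap T$ and $R=\bigcup_{j\in\mathcal I}R_j$, so that $V(R)=\sum_{j\in\mathcal I}V(R_j)-O(1/q)$.

We apply Lemma~\ref{lem:mgf} with $h=\gamma m$, conditionally on the subjects of each candidate set $\mathcal I$. There are $n^{O(1)}2^{O(m)}=\exp O(m)$ choices of $\mathcal I$ and $R$, and at most $D^l$ choices of $T\setminus R$ of size $l$. Let $N'_e$ count the subjects outside $\mathcal I$. For the actual $\mathcal I$, the truncation at $h$ removes none of them.

First take $U=R$ and $t_e=L^{-1/2}$. Then take $U=T$, with $t_e=t\in\{1/2,1\}$ on the pairs not contained in $R$ and $t_e=0$ on the others. Markov's inequality and the union bound give w.h.p., for all $T$,
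\begin{align*}
\sum_{e\subset R}(N'_e/\lambda_e-1)&\le mL^{3/4},\\
\sum_{e\subset T,\,e\not\subset R}(N'_e/\lambda_e-1)&\le t\,\frac{V(T)^2-V(R)^2}{4n}+\frac{L|T\setminus R|}{t}+o(mL).
\end{align*}
We used $\sum_{e\subset T}1/\lambda_e=V(T)^2/(2n)+O(L)$, and the same identity for $R$. Adding the subjects in $\mathcal I$ and the terms $-1/(2\lambda_e)$ yields
\begin{equation}\label{eq:mod}
\psi^0(T)\le\frac{2\sum_{j\in\mathcal I}V(R_j)^2-V(T)^2+t\{V(T)^2-V(R)^2\}}{4n}+\frac{L|T\setminus R|}{t}+o(mL).
\end{equation}

\paragraph*{Step 4: Large combinations.}
Take $t=1/2$ and $|T|=s_0:=\lfloor C_2m\rfloor$. Since $V(R_j)\le(1+o(1))r$, \eqref{eq:mod} gives
\[
\psi^0(T)\le\frac{rV(T)}{2n}-\frac{V(T)^2}{8n}+2L|T|+o(mL)\le(C'C_2-c'C_2^2+o(1))mL,
\]
with $C',c'>0$ independent of $C_2$. For large $C_2$, the association part of $f^2$ is therefore negative on every combination of size $s_0$, by \eqref{eq:sparse}. Averaging over subsets of size $s_0$ shows that it is negative on every larger combination too. The main effects are negative, so $f^2(T)<0<f_*$ whenever $|T|\ge s_0$.

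\paragraph*{Step 5: The remaining combinations.}
Let $|T|<s_0$, and suppose that $|T\triangle S_i|>\zeta m$ for all $i$. Choose $i\in\mathcal I$ with the largest $V(R_i)$. If $\mathcal I$ is empty, take any $i$ and put $R_i=\emptyset$. Nonnegative numbers $y_j$ satisfy $2\sum y_j^2-(\sum y_j)^2\le\max y_j^2$. Thus \eqref{eq:mod} with $t=1$ gives
\[
f^0(T)\le V(R_i)^2/(4n)-\theta|R_i|-\eta L|T\setminus R_i|+o(mL).
\]

By Bernstein's inequality, for each fixed $z$, w.o.p.\ $\sum_{a\in S_i}(v_a-z)_+\le H(z)+o(r)$ for all $i$. Use \eqref{eq:V} with the best $z$ for each value of $|R_i|$. Since $4n_FL=r^2/Q$, we obtain $V(R_i)^2\le r^2|R_i|/Q+o(r^2)$. As $f_*/Q\ge\eta L$ and $|S_i|=(1+o(1))Q$,
\[
f^0(T)\le f_*\frac{|R_i|}{Q}-\eta L|T\setminus R_i|+o(mL)\le f_*-\eta L|T\triangle S_i|+o(mL).
\]
Finally $f^2(T)=f^0(T)+o(mL)$, so $f^2(T)<f_*$.

Steps 2, 4 and 5 show that the $S_i$ are exactly the maximizers of $f^2$ among combinations in $A$. Hence $f^2\in\cC_F$, and its main effects on $A$ are nonzero. \qed

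\section{Proof of the Hitting Time Theorem}\label{app:hit}

\paragraph*{Proof of Theorem~\ref{thm:hit}(i)}~\\
Put $n_0=\lceil\sqrt L/q^2\rceil$. Choose $\lfloor K/2\rfloor$ pairs on disjoint outcomes. At time $n_0$ they are unobserved independently, each with probability $\exp\{-O(\sqrt L)\}$. So $\tau_0>n_0$ w.h.p.

By Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:cone}(iii), w.h.p.\ the data are regular at all times $n\ge\max\{n_0,(1+\ve)n_\bullet\}$. Proposition~\ref{prop:cone}(i) then gives
\[
\tau_0\le\tau_\bullet\le\max\{\tau_0,\lceil(1+\ve)n_\bullet\rceil\}\qquad\text{w.h.p.}
\]
It remains to show that $\tau_\bullet\ge(1-\ve)n_\bullet$ w.h.p. Along subsequences with $n_\bullet\le n_0$, this follows from $\tau_0>n_0$. Along subsequences with $n_\bullet>n_0$, we have $m/L\to\infty$, and Theorem~\ref{thm:main}(ii) applies. \qed

\paragraph*{Proof of Theorem~\ref{thm:hit}(ii)}~\\
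At time $n=\lfloor xL/q^2\rfloor$, with $x>0$ fixed, the expected number of unobserved pairs has order $K^{2-x}$. Two distinct pairs are both unobserved with probability at most
\[
(1-2q^2+q^3)^n=(1+o(1))(1-q^2)^{2n}.
\]
The first and second moment methods give $\tau_0q^2/L\to2$ in probability. Since $n_C=m/(2q^2L)$ and $n_F=m/(4q^2L)$, we have $n_C/\tau_0\to c/4$ and $n_F/\tau_0\to c/8$ in probability. Part (i) completes the proof. \qed

\end{document}
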